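# Resampling the Latent Codes Makes Overparameterized GANs with Linear Discriminators Diverge

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Adversarial Networks (GANs) are usually trained with wide generators and with fresh latent codes at every iteration. Balaji et al. (2021) explained the benefit of width by proving that Gradient Descent/Ascent (GDA) converges geometrically for a wide one-hidden-layer ReLU generator and a linear discriminator. Their theorem reuses one batch of latent codes throughout training. We show that no amount of overparameterization removes this assumption. Suppose the latent dimension exceeds an absolute constant and the generator can represent every mean vector. If the codes are resampled, then the weights and the variance of the generated distribution diverge geometrically, almost surely, for *all* constant step sizes and *all* batch sizes. Overparameterization is the cause: a generator that cannot represent every mean vector is stable at small step sizes. For a Gaussian output layer with $m$ outputs, the transition occurs at width $2m$. We also give an explicit rate of blow-up that persists as the width tends to infinity.

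## 1 Introduction

GANs (Goodfellow et al., 2014) learn a generator through a min-max game against a discriminator, and their sample quality tends to improve with width (Brock et al., 2019). Balaji et al. (2021) gave a theoretical account of this effect for a linear discriminator and a ReLU generator with $d$ inputs, $k$ hidden units and $m$ outputs. They proved that simultaneous GDA converges geometrically to a global saddle point once $k\gtrsim md^4\log^3d$. Later work has found benefits of width in other neural games (No et al., 2021; Patel & Vlatakis-Gkaragkounis, 2025).

The guarantee of Balaji et al. is for $n$ latent codes that are drawn once. In practice a new batch is drawn at each step. Durr et al. (2022) also work with a fixed batch and ask what changes under resampling. Fresh batches give unbiased gradients and the inner problem is strongly concave, so one might expect convergence up to a small noise floor. General results of that kind (Lin et al., 2020; see Ha, 2026, for tight rates) assume smoothness and bounded gradient variance. Here the noise is produced by the generator and grows with it.

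In this paper we show that resampling turns geometric convergence into geometric divergence. Batch noise moves the discriminator, which perturbs the hidden weights sideways and lengthens them. An overparameterized generator can lengthen its weights without changing its mean, so the discriminator does not push back. Longer weights then produce more noise.

The closest earlier result is due to Chavdarova et al. (2019). They construct a bilinear game with a regularizer of strength $\epsilon\ge0$ on which stochastic extragradient diverges geometrically in mean square, for step sizes above $\epsilon$. Yoon & Loizou (2026) construct monotone problems on which stochastic extragradient diverges almost surely. Our result concerns an existing nonlinear GAN, and it holds almost surely at arbitrarily small step sizes despite strong concavity.

Our starting point is the known principle that gradient noise breaks the conservation laws of gradient flow and raises convex conserved quantities (Kunin et al., 2021; Ziyin et al., 2024). In those works the drift follows a symmetry of the per-sample loss. Here it changes the generated distribution, and most of the proof is devoted to showing that the noise cannot switch itself off.

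Our contributions are as follows.

- We prove almost sure geometric divergence of resampled GDA for every overparameterized generator (Theorem 2.1). The result extends to alternating updates and to arbitrary regularization or heavy-ball momentum in the discriminator (Theorem 2.4).
- We prove that all other generators are stable at small step sizes (Theorem 2.2). This gives a sharp threshold at $k=2m$.
- We prove an explicit rate of blow-up in the wide limit (Theorem 2.3).

## 2 Theoretical results

### 2.1 Problem formulation

Let $\phi$ be the ReLU and let $\|\cdot\|$ be the Euclidean or Frobenius norm. The generator is
$$G_W(z)=V\phi(Wz)=\sum_{l=1}^k v_l\,\phi(\langle w_l,z\rangle),$$
where $V\in\mathbb R^{m\times k}$ is fixed and $W\in\mathbb R^{k\times d}$ is trained. A batch $Z=(z_1,\dots,z_n)$ consists of independent $\mathcal N(0,I_d)$ vectors. Any other latent variance can be absorbed into $W$ and the step size. Write $\widehat G(W;Z)=\frac1n\sum_iG_W(z_i)$.

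With data mean $\bar x$ and discriminator $x\mapsto\langle u,x\rangle$, the objective of Balaji et al. is
$$\min_W\max_u\ \langle u,\bar x-\widehat G(W;Z)\rangle-\tfrac12\|u\|^2 .$$
Simultaneous GDA with step sizes $\eta,\mu$ and batches $Z_t$ reads
$$w_{l,t+1}=w_{l,t}+\eta\langle v_l,u_t\rangle\,\frac1n\sum_{i=1}^n z_{t,i}\,\mathbf 1\{\langle w_{l,t},z_{t,i}\rangle\ge0\},\tag{1}$$
$$u_{t+1}=(1-\mu)u_t+\mu\big(\bar x-\widehat G(W_t;Z_t)\big).\tag{2}$$
Balaji et al. take $Z_t=Z_0$ for all $t$. We take independent batches and call the result *resampled GDA*.

We track $\operatorname{Var}(G_W)=\mathbb E\|G_W(z)-\mathbb EG_W(z)\|^2$. The 2-Wasserstein and Fréchet distances to the data are both at least $\sqrt{\operatorname{Var}(G_W)}-\sqrt{\operatorname{Var}(\text{data})}$.

### 2.2 Definition of overparameterization

We assume throughout that any $m$ or fewer columns of $V$ are linearly independent. This holds almost surely for Gaussian $V$. The mean of the generator is
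$$\mathbb EG_W(z)=\kappa Va,\qquad a_l=\|w_l\|,\qquad \kappa=1/\sqrt{2\pi}.$$

**Definition 1.** The generator is *overparameterized* if every vector in $\mathbb R^m$ is the mean of $G_W$ for some $W$.

This holds exactly when the origin lies in the convex hull of the columns of $V$ (Section A.1). By Wendel's theorem (1962), a matrix with i.i.d. centered Gaussian entries therefore satisfies
$$\mathbb P(\text{overparameterized})=1-2^{1-k}\sum_{i=0}^{m-1}\binom{k-1}{i}.\tag{3}$$
This probability is $1/2$ at $k=2m$. By Hoeffding's inequality, it is within $e^{-(k-2m)^2/2k}$ of $1$ when $k>2m$, and of $0$ when $k<2m$.

### 2.3 Results for one-hidden-layer generators with resampled codes

**Theorem 2.1.** *There is an absolute constant $d_0$ for which the following holds. Let $d\ge d_0$, let the generator be overparameterized, and let $n\ge1$ and $\eta,\mu>0$ be arbitrary. There is $\lambda=\lambda(V,d,n,\eta,\mu)>0$ such that, for every $\bar x$, every $u_0$, and every $W_0$ with nonzero rows and $VW_0\ne0$, resampled GDA almost surely satisfies*
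$$\|W_t\|\ge e^{\lambda t}\quad\text{and}\quad\operatorname{Var}(G_{W_t})\ge e^{\lambda t}\qquad\text{for all sufficiently large }t.$$
*Moreover, almost surely $\|\widehat G(W_t;Z_t)-\bar x\|\ge e^{\lambda t}$ on a set of iterations of positive lower density.*

Gaussian initialization meets the condition on $W_0$ almost surely. Now take $d\ge d_0$ and the width, initialization and step sizes of Theorem 2.1 in Balaji et al. With one fixed batch, their theorem drives the residual $\|\widehat G-\bar x\|$ to zero geometrically. With fresh batches, the same residual becomes exponentially large with probability $1-e^{-\Omega(k)}$.

The next result shows that Definition 1 is exactly the right hypothesis.

**Theorem 2.2.** *Suppose the generator is not overparameterized, and let $d,n\ge1$ and $0<\mu\le1$. There are $\eta_0,C>0$, depending only on $V,d,n,\mu$, such that for $0<\eta\le\eta_0$ and every initial point, resampled GDA satisfies*
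$$\limsup_{t\to\infty}\mathbb E\big(\|W_t\|^2+\|u_t\|^2\big)\le C\|\bar x\|^2 .$$

Thus for $d\ge d_0$, formula (3) is the exact probability that no choice of constant step sizes stabilizes training.

### 2.4 Can more width or a different discriminator update help?

The rate in Theorem 2.1 is not explicit, so one might hope that very wide generators postpone the blow-up. They do not. We use the scaling $\eta=\gamma/(k\sigma_v^2)$. The step size of Balaji et al. has this form with $\gamma$ independent of $k$.

**Theorem 2.3.** *Fix $m,n\ge1$, $d\ge4$, $\gamma,\mu>0$ and $\bar x$. Let $V$ and $W_0$ have independent $\mathcal N(0,\sigma_v^2)$ and $\mathcal N(0,\sigma_w^2)$ entries, with $k\sigma_v^2\sigma_w^2$ bounded away from zero. Take $u_0=0$ and $\eta=\gamma/(k\sigma_v^2)$, and put $\Lambda=\min\{1,\gamma^2\mu^2d/n^2\}$. For an absolute constant $c>0$ and every $t\ge2$,*
$$\liminf_{k\to\infty}\ \mathbb P\Big(\operatorname{Var}(G_{W_t})\ge\tfrac1{16}e^{c\Lambda t}\|VW_0\|^2\Big)\ge1-2e^{-c\Lambda t}.$$

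Here $\|VW_0\|^2$ is the initial output scale, since $\mathbb E\|VW_0\|^2=2\,\mathbb E\|G_{W_0}(z)\|^2$.

The proof of Theorem 2.1 also uses very little about the discriminator update.

**Theorem 2.4.** *Theorem 2.1 remains true, with $\lambda$ independent of the sequence $(y_t)$, if (2) is replaced by either of the following rules.*

*(a) $u_{t+1}=y_t-\mu\widehat G(W_t;Z_t)$, where $y_t$ is any random vector determined before $Z_t$ is drawn.*

*(b) $u_t=y_t-\mu\widehat G(W_t;\widetilde Z_t)$, where $\widetilde Z_t$ is a separate fresh batch drawn before $Z_t$, and $y_t$ is determined before $\widetilde Z_t$ is drawn.*

Part (a) allows any regularizer of $u$, heavy-ball or optimistic discriminator updates, and minibatches of real data. Part (b) covers the usual alternating loop, with any number of discriminator steps on fresh batches before each generator step.

## 3 Conclusion

The convergence theorem of Balaji et al. cannot be extended to resampled latent codes by increasing the width, increasing the batch size or decreasing the constant step sizes. The property that lets the generator match every mean is the one that makes training diverge.

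We have not computed $d_0$, and we do not know whether the rate in Theorem 2.1 is uniform in $k$, since Theorem 2.3 takes $k\to\infty$ first. Our results do not cover nonlinear discriminators, decaying step sizes, generator weight decay, or alternating updates that share a batch.

# Appendix

## A Proofs

Sections A.1 and A.2 fix notation and outline the argument. Section A.3 states four lemmas, whose proofs are deferred to Appendix B. Section A.4 constructs a Lyapunov function, and Sections A.5–A.7 prove the theorems.

### A.1 Notation

Unless called absolute, the positive constants $c,C$ may depend on $V,d,n,\eta,\mu$ and may change between lines. They never depend on the state $(W,u)$. In one-step statements the state is fixed, $\mathbb E$ averages over the batch, and primes denote the next state. We write $\mathbb E[X;E]=\mathbb E[X\mathbf 1_E]$ and set
$$a_l=\|w_l\|,\quad e_l=w_l/a_l,\quad s_l=\eta\langle v_l,u\rangle,\quad r_l=s_l/a_l,\quad A=VW,$$
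$$I_l=\{i:\langle e_l,z_i\rangle\ge0\},\quad g_l=\frac1n\sum_{i\in I_l}z_i,\quad \bar z=\frac1n\sum_iz_i,\quad\zeta=\|Z\|,\quad K=6\sqrt{nd}.$$
Then $w_l'=a_l(e_l+r_lg_l)$ and $\|g_l\|\le\zeta$. Neuron $l$ is *active* if $I_l\neq\emptyset$, which has probability $1-2^{-n}$. A neuron that moves receives a nondegenerate Gaussian increment in $e_l^\perp$, so rows almost surely stay nonzero when $d\ge2$.

The matrix $A$ gives the odd part of the generator: $G_W(z)-G_W(-z)=Az$. The sine of the angle between two vectors is $\theta(x,y)=\|x\wedge y\|/(\|x\|\|y\|)$, which is a metric on lines.

We use Anderson's inequality (1955) in the following form: adding a fixed vector to a centered Gaussian vector makes its norm stochastically larger.

**Circuits.** A *circuit* is a set $S$ of $m+1$ neurons that is the support of some $\nu\ge0$ with $V\nu=0$. By Carathéodory's theorem and general position, the support of every nonzero nonnegative kernel vector contains a circuit.

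If a circuit exists, its columns span $\mathbb R^m$, and adding a large multiple of $\nu$ makes any representation by those columns nonnegative. The generator is then overparameterized. Conversely, a nonnegative representation of $-v_1$ gives a nonzero nonnegative kernel vector. This proves the equivalence in Section 2.2.

For a circuit $S$ put
$$a_S=\max_{l\in S}a_l,\qquad r_S=\max_{l\in S}|r_l|,\qquad\theta_S=\max_{l,j\in S}\theta(e_l,e_j).$$
We need three facts.

- **(F1)** $c\|u\|\le\max_{l\in S}|s_l|\le r_Sa_S$, because the columns in $S$ span $\mathbb R^m$.
- **(F2)** Each $l\in S$ has a partner $j\in S\setminus\{l\}$ with $r_lr_j\le0$, because $\sum_l\nu_ls_l=0$.
- **(F3)** If $T$ contains no circuit, then $\|\sum_{l\in T}a_lv_l\|\ge c\max_{l\in T}a_l$, by compactness.

Finally, for a parameter $\varepsilon\in(0,1]$ to be chosen later, define
$$\rho_S=\max\{\theta_S,\ \varepsilon\|A\|/a_S\},\qquad\rho_*=\min\{1,\ \min_S\rho_S\}.$$

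### A.2 Proof sketch of the main result

**Step 1: Noise increases a conserved mass.** For a circuit vector $\nu$, the mean flow conserves $M=\sum_l\nu_l\|w_l\|$. Under resampling, $1/M$ is a supermartingale for every step size. It contracts by a constant factor whenever $\|u\|\gtrsim M$.

**Step 2: Nondegenerate generators produce noise.** Large weights alone do not make $u$ large, since neurons can cancel and give $G_W\equiv0$. We show that such cancellation requires $\rho_*$ to be small.

**Step 3: Degenerate states repel.** By (F2), some neurons of a circuit move in opposite directions, so noise separates them. A very large step can make them nearly collinear again, but it then makes $A$ large. This is the reason for the second term in $\rho_S$.

**Step 4: Combining the estimates.** Step 3 keeps $\rho_*$ bounded below for a positive fraction of the time. Steps 1 and 2 then give linear growth of $\log M$.

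### A.3 Lemmas regarding a single step

These lemmas assume $d\ge d_0$, except for Lemma A.2(a), which holds for all $d$. Their constants do not depend on $\varepsilon$ or $L$.

**Lemma A.1 (Growth of the mass).** *Let $\nu\ge0$ be nonzero with $V\nu=0$. Put $M=\sum_l\nu_la_l$ and $\beta=\sum_l\nu_l|s_l|/(M\sqrt n)$. For an absolute constant $c$,*
$$\mathbb E[M/M']\le1-c\min\{1,\beta^2d\}.$$

**Lemma A.2 (Noise reaches the discriminator).** *For any fixed $y\in\mathbb R^m$, the vector $u'=y-\mu\widehat G(W;Z)$ satisfies*

*(a) $\mathbb P\big(\|u'\|\ge\mu\|A\|/(4\sqrt n),\ \|\bar z\|\le6\sqrt{d/n},\ \zeta\le K\big)\ge1/16$;*

*(b) $\mathbb P\big(\|u'\|\ge c\rho_*\|W\|,\ \zeta\le K\big)\ge c\rho_*$.*

**Lemma A.3 (The odd part does not collapse).** *Let $A\ne0$ and $0<q\le12$. Then*

*(a) $\mathbb E(\|A\|/\|A'\|)^q\le1.1^n$, and in particular $A'\neq0$ almost surely;*

*(b) $\mathbb E[\|A'\|^{-q};\,l\text{ active}]\le C(\|u\|/s_l^2)^q$ whenever $s_l\ne0$.*

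**Lemma A.4 (The angle between two neurons).** *Let $e_1,e_2$ be unit vectors and let $r_1,r_2$ be arbitrary reals. Put $x_j=e_j+r_jg_j$, $r=\max_j|r_j|$, $\theta=\theta(e_1,e_2)$ and $\theta'=\theta(x_1,x_2)$. Let $L\ge1$.*

*(a) If $r\le1$ and $\theta>0$, then $\mathbb E(\theta/\theta')^{14}\le C$.*

*(b) If $r_1\ne0$, then $\mathbb E[\theta'^{-3};\,I_1\ne\emptyset,\ I_1\ne I_2]\le C(1+|r_1|^{-3})$.*

*(c) If $|r_2|\le1$ and $\|r_1e_2-r_2e_1\|\ge|r_1|/2>0$, then $\mathbb E[\theta'^{-3};\,I_1=I_2\ne\emptyset]\le C(1+|r_1|^{-3})$.*

*(d) If $\theta>0$ and $r\le L\theta\le1$, then $\mathbb E(\theta/\theta')^6\le1+CLr$.*

*(e) For each $\delta>0$ there is $p_\delta>0$ such that the following holds whenever $\rho>0$ is small enough in terms of $\delta,L,d,n$. If $r_1r_2\le0$, $\theta\le\rho$ and $\delta\rho\le|r_1|=r\le L\rho$, then $\mathbb P(\theta'\ge2\rho)\ge p_\delta$.*

### A.4 Analysis of resampled GDA: a Lyapunov perspective

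Negative powers of a separation are classical Lyapunov functions for stochastic flows (Baxendale & Stroock, 1988). We adapt this idea to a discontinuous update and obtain a polynomial drift condition of the kind studied by Jarner & Roberts (2002).

**Theorem A.5.** *In either setting of Theorem 2.4, there are $\varepsilon\in(0,1]$ and a function $h\ge1$ of the state such that, whenever $A\ne0$,*
$$c\rho_*^{-3}\le h\le C\rho_*^{-3}\qquad\text{and}\qquad\mathbb Eh'\le h+C-c\,h^{2/3}.\tag{4}$$
*In setting (b), the state is $W$ alone and the expectation is over both batches.*

**Proof.** We first treat setting (a). Fix a circuit $S$ and abbreviate $\rho=\rho_S$, $\theta=\theta_S$, $r=r_S$ and $H=\rho^{-3}$. For parameters $L\ge1\ge c_1>0$, classify the state as follows.

| Type | Condition |
|---|---|
| I | $r\ge L\rho$ |
| II | $r<L\rho$ and $\theta<\rho$ |
| III | $c_1\rho\le r<L\rho$ and $\theta=\rho$ |
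| IV | $r<c_1\rho$ and $\theta=\rho$ |

In Parts 1–4, $c$ and $C$ do not depend on $L,\varepsilon,c_1$. The symbol $o(1)$ refers to $\rho\to0$ with these parameters fixed, uniformly in the state.

**Part 1: Bounds for arbitrary steps.** If $\theta=\rho$, choose a pair $l,j$ attaining $\theta$. Then
$$\frac{H'}H\le\Big(\frac{\theta}{\theta(w_l',w_j')}\Big)^3\ \text{ if }\theta=\rho,\qquad\frac{H'}H\le\Big(\frac{\|A\|}{\|A'\|}\cdot\frac{a_S'}{a_S}\Big)^3\ \text{ if }\theta<\rho.\tag{5}$$
Let $Q(x)$ be the event that every $l\in S$ with $|r_l|\ge x$ is inactive. On $Q(x)$, the new rows in $S$ are the same as if those $r_l$ were zero, and $a_S'\le(1+x\zeta)a_S$. Lemmas A.3(a) and A.4(a) therefore give
$$\mathbb E[(H'/H)^2;Q(1)]\le C.\tag{6}$$

We claim that for every $l\in S$ with $r_l\ne0$,
$$\mathbb E[H';\,l\text{ active}]\le C\big(|r_l|^{-3}+\varepsilon^{-3}+\rho^{1/2}H\big).\tag{7}$$
Lemma A.4(b) handles the event that $I_j\ne I_l$ for some $j\in S$. It remains to treat the event $E$ that all the sets $I_j$, $j\in S$, are equal and nonempty. Let neuron $l^*$ attain $r$ and let neuron $l^\circ$ attain $a_S$. At least one of three cases applies.

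- *Suppose $|r_{l^\circ}|\ge1/2$.* Then $a_S\le C\|u\|$, so $a_S'\le C(1+\zeta)\|u\|$. By (F1) and Lemma A.3(b), $\mathbb E[\|A'\|^{-6};E]\le C\|u\|^{-6}$. Cauchy–Schwarz gives $\mathbb E[H';E]\le C\varepsilon^{-3}$.
- *Suppose $|r_{l^\circ}|<1/2$ and $r\ge1$.* Lemma A.4(c) for the pair $(l^*,l^\circ)$ gives $\mathbb E[H';E]\le C$.
- *Suppose $r<1$.* Let $j$ be a partner of $l^*$ from (F2). If $\langle e_{l^*},e_j\rangle\ge0$, Lemma A.4(c) applies and gives $\mathbb E[H';E]\le Cr^{-3}$. Otherwise $E$ requires $z_1$ to have the same sign against two vectors at an obtuse angle with sine at most $\theta$, so $\mathbb P(E)\le\theta/2$. Since $Q(1)$ is certain in this case, (6) gives $\mathbb E[H';E]\le C\rho^{1/2}H$.

This proves (7). By (6) and (7), $\mathbb EH'$ is bounded on any set of states where $\rho$ is bounded away from zero.

**Part 2: Type I.** Here $\mathbb P(Q(L\rho))\le2^{-n}$. By (5), together with Lemma A.4(d) or Lemma A.3(a),
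$$\mathbb E[(H'/H)^2;Q(L\rho)]\le1.1^{n/2}(1+o(1)).$$
Cauchy–Schwarz gives $\mathbb E[H';Q(L\rho)]\le(0.73+o(1))H$. By (7), the complementary event contributes at most $(CL^{-3}+o(1))H$. We fix $L$, independently of $\varepsilon$, so that
$$\mathbb EH'\le0.8H\qquad\text{for small }\rho.\tag{8}$$

In the remaining types $r<L\rho$. For small $\rho$, on the event $\zeta\le K$ we have $a_S/2\le a_S'\le2a_S$ and $\theta'\le\theta+2Kr$. By (F1), also $\|A'-A\|\le C\|u\|\le Cra_S$. Hence on this event
$$\rho'\le2\rho+Cr,\qquad r'\ge c\|u'\|/a_S.\tag{9}$$

**Part 3: Type II.** By (F1), $\|u\|\le CL\rho a_S=CL\varepsilon\|A\|$. The triangle inequality gives
$$\|A\|/\|A'\|\le1+CL\varepsilon\zeta\,\|A\|/\|A'\|.$$
For $L\varepsilon\le1$, (5) and Lemma A.3(a) now yield
$$\mathbb EH'\le(1+CL\varepsilon+o(1))H.\tag{10}$$
On the event of Lemma A.2(a), (9) gives $\rho'\le CL\rho$ and $r'\ge c\rho/\varepsilon$. If $\varepsilon\le c/L^2$, the next state is then of type I. Thus
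$$\mathbb E[H';\text{ next type is I}]\ge cL^{-3}H.\tag{11}$$
We fix $\varepsilon$ so small that, in addition, the term $CL\varepsilon$ in (10) is at most $1/160$ and at most one twentieth of the coefficient $cL^{-3}$ in (11).

**Part 4: Types III and IV.** Put $X=(\theta/\theta')^6$. Then
$$H'/H\le\sqrt X=\tfrac12(1+X)-\tfrac12(1-\sqrt X)^2.$$
Lemma A.4(d), applied to a pair attaining $\theta$, gives $\mathbb EX\le1+CLr$. If $r\ge\delta\rho$, Lemma A.4(e), applied to $l^*$ and its partner, gives $\mathbb P(\sqrt X\le1/8)\ge p_\delta$. Hence, for each fixed $\delta>0$ and small $\rho$,
$$\mathbb EH'\le\big(1+CLr-\tfrac13p_\delta\mathbf 1\{r\ge\delta\rho\}\big)H.\tag{12}$$

Suppose now that the type is IV and $\rho=\rho_*$. On the event of Lemma A.2(b), (9) gives $\rho'\le C\rho$ and $r'\ge c\rho$. We fix $c_1$ so small that this forces $r'\ge c_1\rho'$. Then
$$\mathbb E[H';\text{ next type is not IV}]\ge c\rho H.\tag{13}$$

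**Part 5: The Lyapunov function.** For a small $b\in(0,0.1)$, define
$$h_S=\begin{cases}0.9H&\text{in type I},\\(1-b)H&\text{in types II and III},\\H&\text{in type IV}.\end{cases}$$
In type II, (10) and (11) give $\mathbb Eh_S'\le(1-2b)H$ if $b$ and then $\rho$ are small enough. In type III the same bound follows from (12) with $\delta=c_1$. Fix such a $b$. Together with (8), this shows that
$$\mathbb Eh_S'\le h_S-b\rho^{-3}\qquad\text{in types I–III, for small }\rho.$$
In type IV, (12) and (13) give, for any fixed $\delta>0$ and small $\rho$,
$$\mathbb Eh_S'\le h_S+CL\delta\rho^{-2}-cb\,\rho^{-2}\mathbf 1\{\rho=\rho_*\}.$$

We may assume $c\le1$ here. Choose $\delta$ so that $CL\delta$ times the number of circuits is at most $cb/2$. Then choose $\rho_0<1$ so that all the estimates above hold for $\rho\le\rho_0$, and set $h=1+\sum_Sh_S$.

Circuits with $\rho_S>\rho_0$ contribute at most a constant to $\mathbb Eh'-h$, by Part 1. If $\rho_*\le\rho_0$, the remaining circuits contribute at most $-\frac12cb\rho_*^{-2}$ in total. If $\rho_*>\rho_0$, then $\rho_*^{-2}$ is bounded. Since $h$ is comparable to $\rho_*^{-3}$, this proves (4).

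**Part 6: Alternating updates.** In setting (b), take $h=1+\sum_S\rho_S^{-3}$. The bounds (8), (10) and (12) hold conditionally on $u$, and Lemma A.2 now describes $u$ itself. We take $\varepsilon$, $c_1$ and $b$ smaller if needed.

If $\theta<\rho$, then Lemma A.2(a) and (F1) show that the type is I with probability at least $1/16$. Otherwise it is II. Hence $\mathbb EH'\le(1-\frac1{160}+o(1))H$.

If $\theta=\rho=\rho_*$, Lemma A.2(b) shows that the type is I or III with probability at least $c\rho$. Hence, whenever $\theta=\rho$ is small,
$$\mathbb EH'\le H+CL\delta\rho^{-2}-cb\rho^{-2}\mathbf 1\{\rho=\rho_*\}.$$
Summing over circuits as in Part 5 finishes the proof. ∎

### A.5 Proof of Theorems 2.1 and 2.4

Theorem 2.1 is the case $y_t=(1-\mu)u_t+\mu\bar x$ of Theorem 2.4(a). By Lemma A.3(a), $A_t\ne0$ for all $t$ almost surely, so (4) always applies. Summing it gives
$$\mathbb Eh_T+c\sum_{t<T}\mathbb Eh_t^{2/3}\le h_0+CT.\tag{14}$$
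Let $f_t=\sqrt{h_t}$, and let $\mathbb E_t$ denote expectation given the past. By (4) and concavity,
$$\mathbb E_tf_{t+1}\le f_t+C-cf_t^{1/3}.\tag{15}$$

We use Chow's strong law (Hall & Heyde, 1980, Theorem 2.18): if $\xi_t$ are martingale differences and $\sum_{t\ge1}t^{-p}\mathbb E|\xi_t|^p<\infty$ for some $p\in[1,2]$, then $T^{-1}\sum_{t<T}\xi_t\to0$ almost surely.

For $\xi_t=f_{t+1}-\mathbb E_tf_{t+1}$, (14) gives $\sum_{t<T}\mathbb E|\xi_t|^{4/3}=O(T)$, so the law applies with $p=4/3$. Summing (15) and using $f_T\ge0$, we obtain
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}f_t^{1/3}\le C\qquad\text{almost surely}.$$
Hence $\rho_*(W_t)\ge c$ on a set of times of lower density at least $1/2$.

Fix a circuit vector $\nu$, and let $M_t\le C\|W_t\|$ be its mass. By Lemma A.1 and (F1), the conditional mean of $M_t/M_{t+1}$, given everything before $Z_t$, is at most $e^{-\omega_t}$, where
$$\omega_t=c\min\{1,\|u_t\|^2/M_t^2\}.$$
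Thus $M_T^{-1}\exp(\sum_{t<T}\omega_t)$ is a nonnegative supermartingale, and it is almost surely bounded.

In setting (a), consider the event $\{\|u_{t+1}\|\ge c\|W_t\|,\ \zeta_t\le K\}$. By Lemma A.2(b) and the strong law, it occurs on a set of times of lower density at least $c$. On this event, either $\|u_t\|\ge M_t$, or $M_{t+1}\le CM_t\le C\|u_{t+1}\|$. In both cases $\omega_t+\omega_{t+1}\ge c$. In setting (b), Lemma A.2(b) applies to $u_t$ and directly gives $\omega_t\ge c$ on such a set of times.

Therefore $\|W_T\|\ge cM_T\ge e^{c'T}$ for all large $T$, where $c'>0$ depends only on $V,d,n,\eta,\mu$.

Next, Lemma A.2(b) with $y=\mu\,\mathbb E\widehat G$ gives
$$\operatorname{Var}(G_W)=n\,\mathbb E\|\widehat G-\mathbb E\widehat G\|^2\ge c\rho_*^3\|W\|^2\ge c\|W\|^2/h.$$
By (14), Markov's inequality and Borel–Cantelli, $h_t\le t^3$ for all large $t$. This proves the variance bound.

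Finally, Lemma A.2(b) with $y=\mu\bar x$ and the strong law give $\|\widehat G(W_t;Z_t)-\bar x\|\ge c\|W_t\|$ on a set of positive lower density. All claims follow with $\lambda=c'/2$. ∎

### A.6 Proof of Theorem 2.2

Constants in this proof do not depend on $\eta\le1$. Let $p=\kappa Va$ be the generator mean and put $R=\|W\|^2+\|\bar x\|^2$. There is no circuit, so (F3) gives $c\|W\|\le\|p\|\le C\|W\|$. Using $\mathbb E\langle w_l,g_l\rangle=\kappa a_l$ and $\|p'-p\|\le C\eta\zeta\|u\|$, we find
$$\begin{aligned}
\mathbb E\|W'\|^2&\le\|W\|^2+2\eta\langle u,p\rangle+C\eta^2\|u\|^2,\\
\mathbb E\|u'\|^2&\le(1-\mu)\|u\|^2+CR,\\
\mathbb E\langle u',p'\rangle&\le(1-\mu)\langle u,p\rangle+\mu\langle\bar x-p,p\rangle+C\eta(\|u\|^2+R).
\end{aligned}$$
Define
$$\Phi=\|W\|^2+\frac{2\eta}\mu\langle u,p\rangle+\eta^{3/2}\|u\|^2.$$
For small $\eta$, this is within a factor of two of $\|W\|^2+\eta^{3/2}\|u\|^2$. The terms in $\langle u,p\rangle$ cancel in its drift, so for small $\eta$,
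$$\mathbb E\Phi'-\Phi\le\eta\|\bar x\|^2-\eta\|p\|^2-(\mu\eta^{3/2}-C\eta^2)\|u\|^2+C\eta^{3/2}R\le-c\eta\Phi+C\eta\|\bar x\|^2.$$
Hence $\limsup_t\mathbb E\|W_t\|^2\le C\|\bar x\|^2$. The bound on $u_t$ follows from the inequality for $\mathbb E\|u'\|^2$. ∎

### A.7 Proof of Theorem 2.3

Constants in this proof are absolute. Divide $V$ by $\sqrt k\sigma_v$, $W$ by $\sigma_w$, and $u,\bar x$ by $\sqrt k\sigma_v\sigma_w$. This reduces the problem to $\sigma_v^2=1/k$, $\sigma_w=1$ and $\eta=\gamma$, with $\bar x$ bounded. Limits below are in probability as $k\to\infty$, for $s\le t$.

**The wide limit.** We have
$$A_{s+1}=A_s+\frac\gamma n\sum_i\Gamma_s(z_{s,i})\,u_sz_{s,i}^T,\qquad\Gamma_s(z)=\sum_lv_lv_l^T\mathbf 1\{\langle w_{l,s},z\rangle\ge0\}.$$
For each batch vector $z$, both $\|V\|$ and $G_{W_0}(z)$ are bounded in probability. Also
$$\|G_{W_s}(z)-G_{W_0}(z)\|\le\|V\|\|W_s-W_0\|\|z\|,\qquad\|W_{s+1}-W_s\|\le\gamma\|V\|\|u_s\|\zeta_s.$$
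By induction each $u_s$ is bounded in probability. Since $\max_l\|v_l\|\to0$, it follows that $\max_l\|w_{l,s}-w_{l,0}\|\to0$.

For every $\delta>0$, the sum $\sum_l\|v_l\|^2\mathbf 1\{|\langle w_{l,0},z\rangle|\le\delta\|z\|\}$ has mean at most $m\delta$. Thus $\Gamma_s(z)-\Gamma_0(z)\to0$, while $\Gamma_0(z)\to I/2$ by the law of large numbers. Consequently $A_s-B_s\to0$, where
$$B_0=A_0,\qquad B_{s+1}=B_s+\tfrac\gamma2u_s\bar z_s^T.$$

**A supermartingale.** For fixed $B\ne0$ and $b\in\mathbb R^m$, and standard Gaussian $z$, we claim that
$$\mathbb E\|B+bz^T\|^{-1}\le\big(\|B\|^2+(d-3)\|b\|^2\big)^{-1/2}.$$
Assume $b\ne0$, and put $x=B^Tb/\|b\|$ and $\alpha^2=\|B\|^2-\|x\|^2$. The left side equals $\psi(\|b\|^2)$, where
$$\psi(\tau)=\mathbb EF(x+\sqrt\tau z),\qquad F(x)=(\alpha^2+\|x\|^2)^{-1/2}.$$
For $\alpha>0$ we have $\Delta F\le-(d-3)F^3$. The heat equation and Jensen's inequality give $(\psi^{-2})'\ge d-3$, which proves the claim. The case $\alpha=0$ follows by monotone convergence.

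Put $x_s=(d-3)\gamma^2\|u_s\|^2/(4n\|B_s\|^2)$. The claim implies, for every $t$,
$$\mathbb E\Big[\frac{\|A_0\|}{\|B_t\|}\prod_{s<t}(1+x_s)^{1/2}\Big]\le1.\tag{16}$$
Since $\|A_0\|^2$ converges in law to $\chi^2_{md}$, each $1/\|B_s\|$ is bounded in probability. With probability $1-o(1)$, therefore, $\|A_s\|\ge\|B_s\|/2$ for all $s\le t$.

**Growth.** Assume this, and suppose the event of Lemma A.2(a) occurs at time $s$. If $x_s\le1$, then $\|B_{s+1}\|\le13\|B_s\|$, and so $x_{s+1}\ge c\Lambda$. Whether or not $x_s\le1$, we get $(1+x_s)(1+x_{s+1})\ge e^{c\Lambda}$.

By Azuma's inequality, that event occurs for at least $(t-1)/32$ of the times $s\le t-2$, except with probability $e^{-ct}$. The product in (16) is then at least $e^{c\Lambda t}$. After decreasing $c$, Markov's inequality gives $\|A_t\|\ge\frac12e^{c\Lambda t}\|A_0\|$ with probability at least $1-2e^{-c\Lambda t}-o(1)$.

Finally, the odd part $Az/2$ of $G_W$ is centered and orthogonal to its even part. Hence $\operatorname{Var}(G_W)\ge\|A\|^2/4$. ∎

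## B Proofs of the auxiliary lemmas

### B.1 Proof of Lemma A.1

All constants here are absolute, and we may assume $\beta>0$. Let $N_l=|I_l|$ and write
$$p_l=\langle e_l,g_l\rangle=\frac1n\sum_i\phi(\langle e_l,z_i\rangle),\qquad q_l=\|g_l-p_le_l\|=\frac{\sqrt{N_l}}n\,\chi_l.$$
Here $\chi_l$ has the $\chi_{d-1}$ law and is independent of $(\langle e_l,z_i\rangle)_i$. We use no independence between different neurons.

Put $R=M'/M$, and let the weights $\omega_l\propto\nu_l|s_l|$ sum to one. The triangle inequality in $\mathbb R^2$ and the identity $\sum_l\nu_ls_l=0$ give
$$R^2\ge(1+X)^2+Y^2,\qquad X=\frac1M\sum_l\nu_ls_l(p_l-\kappa),\qquad Y=\beta\sqrt n\sum_l\omega_lq_l.$$
We have $\mathbb EX=0$ and $\|X\|_{L^4}\le C\beta$. Also $\mathbb EY\ge c\beta\sqrt d$ and $\|Y\|_{L^2}\le\beta\sqrt d$, so the Paley–Zygmund inequality gives
$$\mathbb P(Y\ge c\beta\sqrt d)\ge c.\tag{17}$$

We next show that
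$$\|(1/R-1)_+\|_{L^2}\le C/\sqrt d.\tag{18}$$
Let $E$ be the event $\sum_l\omega_l\mathbf 1\{N_l<n/4\}>1/2$. Hoeffding's and Markov's inequalities give $\mathbb P(E)\le2e^{-n/8}$.

Off $E$, use $1/R-1\le|X|/R\le|X|/Y$. By Cauchy–Schwarz, $1/Y\le(8/\beta)\sum_l\omega_l/\chi_l$ there. The right side has $L^4$ norm at most $C/(\beta\sqrt d)$, so this part contributes at most $C/\sqrt d$.

On $E$, use that $w_l'$ lies on the line $w_l+\mathbb Rg_l$. For an active neuron this gives $a_l'\ge a_lq_l/\|g_l\|$. Hence $a_l/a_l'\le1+p_l/q_l$, with $0/0=0$ for inactive neurons. By convexity,
$$1/R-1\le\sum_l\frac{\nu_la_l}M\cdot\frac{p_l}{q_l}.$$
Since $p_l/q_l\le(\sum_i\langle e_l,z_i\rangle^2)^{1/2}/\chi_l$, this sum has $L^4$ norm at most $C\sqrt{n/d}$. Multiplying by $\mathbb P(E)^{1/4}$ proves (18).

Considering $|X|\le1/2$ and $|X|>1/2$ separately gives the pointwise bound
$$1/R\le1-X+CX^2-c\min\{1,Y^2\}+(1/R-1)_+\mathbf 1\{|X|>1/2\}.$$
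By (17), (18) and $\mathbb P(|X|>1/2)\le C\beta^4$,
$$\mathbb E[1/R]\le1+C\beta^2-c\min\{1,\beta^2d\}.$$
This proves the lemma when $d$ is large and $\beta$ is at most a small absolute constant $\beta_0$.

If $\beta>\beta_0$ and $d$ is large, (17) gives $\mathbb P(R\ge2)\ge c$. Then (18) gives $\mathbb E[1/R]\le1+C/\sqrt d-c/2\le1-c/4$. ∎

### B.2 Proof of Lemma A.2

**(a)** By Paley–Zygmund, $\|A\bar z\|\ge\|A\|/(2\sqrt n)$ with probability at least $3/16$. The bounds on $\|\bar z\|$ and $\zeta$ each fail with probability at most $1/36$. All three hold on an event of probability at least $1/8$ that is invariant under $Z\mapsto-Z$.

Since $\widehat G(W;Z)-\widehat G(W;-Z)=A\bar z$, at least one of $Z$ and $-Z$ gives $\|u'\|\ge\mu\|A\bar z\|/2$. This proves (a).

**(b)** Call a neuron *heavy* if $a_l\ge c_0\|W\|$. By (F3), we can fix $c_0\le k^{-1/2}$ so small that
$$\Big\|\sum_{l\in T}a_lv_l\Big\|\ge c\|W\|\tag{19}$$
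whenever $T$ contains a longest neuron and no circuit of heavy neurons.

If some circuit of heavy neurons has $\theta_S<\rho_*$, then $\|A\|\ge\rho_*a_S\ge c_0\rho_*\|W\|$, and (a) suffices. So assume there is no such circuit.

Let $e$ be the direction of a longest neuron, and let $\alpha\le1/(4k)$ be a small constant. The $k$ intervals $(\alpha\delta,\delta/\alpha]$ with $\delta=\alpha^{2j+1}\rho_*/3$, $0\le j<k$, are disjoint. One of them therefore contains none of the numbers $\theta(e,e_l)$. Fix that $\delta$ and put
$$T=\{l:\theta(e,e_l)\le\alpha\delta\},\qquad b=\sum_{l\in T}a_lv_l.$$
Pairwise sines in $T$ are below $\rho_*$, so (19) gives $\|b\|\ge c\|W\|$ with $c$ independent of $\alpha$.

Write $z_1=\xi+\tau e$ with $\xi\perp e$. For $l\notin T$ we have $\mathbb P(|\langle e_l,\xi\rangle|\le\delta)\le\alpha$. With probability at least $1/2$, all these inner products exceed $\delta$ in absolute value and $\|\xi\|^2+\sum_{i\ge2}\|z_i\|^2\le4nd$. Condition on such values.

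For $|\tau|\le\delta$ we then have $\zeta\le K$, and the neurons outside $T$ are affine in $\tau$. For $l\in T$, the value $\phi(\langle e_l,z_1\rangle)$ is within $2\alpha\delta K$ of $(|\tau|\pm\tau)/2$, where the sign is that of $\langle e_l,e\rangle$. Thus
$$u'=(\text{affine function of }\tau)-\frac{\mu|\tau|}{2n}\,b+\text{error},\qquad\|\text{error}\|\le C\alpha\delta\|W\|.$$

On one of $[-\delta,0]$ and $[0,\delta]$, the component of the main term along $b$ has slope at least $\mu\|b\|/(2n)$ in absolute value. That component has absolute value at least $\mu\|b\|\delta/(8n)$ on a set of length at least $\delta/2$. Fix $\alpha$ so that the error is at most half of this. The claim follows because $\delta\ge c\rho_*$ and the density of $\tau$ is bounded below on $[-\delta,\delta]$. ∎

### B.3 Proof of Lemma A.3

The squared sine of the angle between a Gaussian vector and a fixed subspace of dimension $j\in\{1,2\}$ has the $\mathrm{Beta}(\frac{d-j}2,\frac j2)$ law. Its negative moments of any fixed order tend to $1$ as $d\to\infty$. Choose $d_0$ so that
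$$\mathbb E[\text{sine}^{-q}]\le1.1\qquad\text{for }0<q\le28.\tag{20}$$

Write $A'=A+\sum_ib_iz_i^T$, where $b_i=\frac1n\sum_{l:\,i\in I_l}s_lv_l$ depends only on $z_i$. Let $B_0=A,\dots,B_n=A'$ be the partial sums, and let $P_i$ project onto $z_i^\perp$. Since $B_iP_i=B_{i-1}P_i$,
$$\|B_i\|\ge\sigma_i\|B_{i-1}\|,\qquad\sigma_i=\|B_{i-1}P_i\|/\|B_{i-1}\|.$$
Now $\sigma_i^2$ is a convex combination of the squared sines between $z_i$ and the rows of $B_{i-1}$. Those rows are independent of $z_i$. Jensen's inequality and (20) give $\mathbb E[\sigma_i^{-q}\mid z_1,\dots,z_{i-1}]\le1.1$ for $q\le28$. This proves (a).

For (b), note that $\|b_i\|\|z_i\|\le\|B_i\|+\|B_{i-1}\|\le2\|B_i\|/\sigma_i$. If $i\in I_l$, then $\langle u,b_i\rangle\ge s_l^2/(n\eta)$, because all its summands are nonnegative. So when $l$ is active,
$$\|A'\|\ge\frac{s_l^2}{2n\eta\|u\|}\,\min_i\|z_i\|\prod_i\sigma_i.$$
Cauchy–Schwarz finishes the proof. ∎

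### B.4 Proof of Lemma A.4

**(a)** Add the samples to $x_1$ and $x_2$ one at a time, as in Section B.3. Projecting onto $z_i^\perp$ shows that the $i$th addition multiplies the norm of the wedge by at least the sine between $z_i$ and the current plane. By (20), $\mathbb E(\theta/\|x_1\wedge x_2\|)^{28}\le1.1^n$. Now use $\|x_j\|\le1+\zeta$ and Cauchy–Schwarz.

For the remaining parts, fix a plane $\Pi$ containing $e_1$ and $e_2$. The projections of the samples onto $\Pi$ determine $I_1$ and $I_2$. They are independent of the components $z_i^\perp$ orthogonal to $\Pi$.

**(b)** Condition on those projections and on $g_2$. On the event in question, the indicator vector of $I_1$ is not a multiple of that of $I_2$. The projection of $x_1$ onto $(\Pi+\mathbb Rx_2)^\perp$ is therefore an isotropic Gaussian in dimension at least $d-3$, with variance at least $cr_1^2$ per coordinate.

By Anderson's inequality, the conditional mean of $\operatorname{dist}(x_1,\mathbb Rx_2)^{-6}$ is at most $C|r_1|^{-6}$. Since $\theta'\ge\operatorname{dist}(x_1,\mathbb Rx_2)/(1+|r_1|\zeta)$, Cauchy–Schwarz gives (b).

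**(c)** Here $g_1=g_2=g$, so
$$x_1\wedge x_2=e_1\wedge e_2+g\wedge(r_1e_2-r_2e_1).$$
Its component in $\Pi^\perp\wedge\Pi$ has norm at least $\|g^\perp\||r_1|/2$. Conditionally, $g^\perp$ is an isotropic Gaussian in dimension $d-2$ with variance at least $n^{-2}$. Combining this with $\|x_1\|\|x_2\|\le(1+|r_1|\zeta)(1+\zeta)$ gives (c).

**(d)** Choose $\sigma=\pm1$ with $\sigma\langle e_1,e_2\rangle\ge0$, and let $P$ project onto $e_1^\perp$. Put $\Delta=\sigma x_2-x_1$ and $D=\|P\Delta\|$. We have $\|\Delta\|\le2\theta+2r\zeta$ and $\sigma x_1\wedge x_2=e_1\wedge\Delta+r_1g_1\wedge\Delta$. Hence
$$D\le\theta'(1+r\zeta)^2+2r\zeta(\theta+r\zeta).\tag{21}$$
With $U=\theta/\theta'$, this gives $D/\theta'\le1+\Xi$, where $\Xi=2Lr(1+\zeta)^2(1+U)$. Thus $(\theta/D)^6\ge U^6(1-6\Xi)$, and (a) yields
$$\mathbb EU^6\le\mathbb E(\theta/D)^6+CLr.\tag{22}$$

Next write
$$P\Delta=\sigma Pe_2+\sum_i\beta_iPz_i,\qquad n\beta_i=\sigma r_2\mathbf 1\{\langle e_2,z_i\rangle\ge0\}-r_1\mathbf 1\{\langle e_1,z_i\rangle\ge0\}.$$
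Define $\widetilde\beta$ and $\widetilde D$ in the same way, with $e_2$ replaced by $\sigma e_1$ inside the indicator only. Given $(\langle e_1,z_i\rangle)_i$, the variable $\widetilde D$ is the norm of an isotropic Gaussian in $e_1^\perp$ whose mean has norm $\theta$. The function $\|x\|^{-6}$ is superharmonic in dimension at least $8$, so $\mathbb E(\theta/\widetilde D)^6\le1$.

Let $E$ be the event that some $z_i$ has opposite signs against $e_1$ and $\sigma e_2$. Then $\mathbb P(E)\le n\theta/2$ and $|D-\widetilde D|\le r\zeta\mathbf 1_E$. By convexity,
$$(\theta/D)^6\le(\theta/\widetilde D)^6+6(r/\theta)\,\zeta\,(\theta/D)^7\,\mathbf 1_E.$$

We have $D\ge\|\sum_i\beta_iz_i^\perp\|=\|\beta\|\chi$, where $\chi$ has the $\chi_{d-2}$ law and is independent of the projections onto $\Pi$. When $\beta=0$, take $\chi=\|z_1^\perp\|$. It follows that
$$\theta\le D+\|\beta\|\zeta\le D(1+\zeta/\chi).$$
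The variable $\chi$ is independent of $E$. So is $\zeta$, because $E$ is invariant under scaling of $Z$. Cauchy–Schwarz under $\mathbb P(\cdot\mid E)$ gives $\mathbb E[\zeta(\theta/D)^7\mid E]\le C$. Hence $\mathbb E(\theta/D)^6\le1+Cr$, and (22) proves (d).

**(e)** Keep the notation of (d). Inequality (21) and the bound on $\mathbb P(E)$ hold without the hypotheses of (d). If neuron $1$ is active, then $r_1r_2\le0$ implies $\|\widetilde\beta\|\ge|r_1|/n$ for either value of $\sigma$. By Anderson's inequality,
$$\mathbb P(\widetilde D\ge4\rho)\ge\tfrac12\,\mathbb P(\chi_{d-1}\ge4n/\delta)=:2p_\delta.$$
For small $\rho$, the events $E$ and $\{\zeta>\rho^{-1/4}\}$ have total probability at most $p_\delta$. Outside them, $\widetilde D\ge4\rho$ and (21) give $\theta'\ge(4-o(1))\rho\ge2\rho$. ∎
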